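# A Near-Tight Round–Snapshot Tradeoff for Convex Distributionally Robust Federated Learning with Summed, Coordinate-Free Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *DRDM* algorithm of Krouka, Ben Issaid and Bennis trains for the worst client using only sums of local models and scalar losses at one snapshot per round. Its stated duality gap after $S$ rounds is $O(S^{-1/2})$. We determine how far protocols of this kind can go. We consider $L$-smooth convex losses with gradient dissimilarity $\Gamma$ on a Euclidean ball of diameter $D$. In each round the server broadcasts $k$ snapshots and collects one sum, and the clients may perform any coordinate-free computation. If the number of clients and the dimension are at least a constant times $kS$, then every such protocol, randomized or not, has worst-case gap

$$\Omega\Big(\frac{\sqrt\Gamma D}{\sqrt k\,S^{3/2}}+\min\Big\{\frac{LD^2}{S^2},\frac{\sqrt\Gamma D}{S}\Big\}\Big).$$

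With full participation and exact local oracles, we attain this bound up to logarithmic factors for every $k$. For sufficiently large $\ell_2$–$\ell_1$ matrix games, the construction also shows that accuracy $\varepsilon$ from $K$ products with the matrix and $S\le K$ products with its transpose requires $S^2K=\Omega(\varepsilon^{-2})$.

## I. INTRODUCTION

In federated learning (FL), a model that is good on average can be poor for some clients. Distributionally robust FL therefore minimizes the largest client loss [2]. Its algorithms exchange two kinds of information. Model updates are long vectors, and under secure or over-the-air aggregation the server receives only their sum. Losses are single numbers, which each client can report separately.

*DRFA* [3] and *DRDM* [1] follow this pattern. Clients take local steps, which *DRDM* corrects for drift using the regularizer of *FedDyn* [4]. The server sums the local models, broadcasts one *snapshot*, and updates the client weights from the losses reported at that snapshot. Both papers state a duality gap of $O(T^{-3/8})$ after $T$ local steps. For a fixed cohort size $m$ they use $S=\Theta(T^{3/4})$ rounds, so the rate is $O(S^{-1/2})$. (The last display in the proof of [1, Theorem 1] retains a term of order $1/m$ that does not decrease with $T$. We do not use that theorem.)

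One could try to improve this rate with more local work, better drift correction, or more snapshots. We show that, for large problems on a ball, no coordinate-free local computation takes the one-snapshot rate below $S^{-3/2}$. Using $k$ snapshots lowers this barrier by a factor $\sqrt k$ and no more, up to logarithms.

### A. RELATED WORKS

#### 1) DISTRIBUTIONALLY ROBUST OPTIMIZATION IN FL

Other algorithms use control variates [5] or compression [6]. With exact gradients, mirror-prox [7] gives rate $\tilde O(1/S)$ from summed updates. Lan and Zhang [8] obtain $O(LD^2/S^2)$, but their server receives every client's gradient separately. Lower bounds of orders $S^{-2}$ and $S^{-1}$ with powerful local oracles are known for smooth and Lipschitz average losses [9], [10]. The second term of our bound is of that familiar type. The first term is the new one.

#### 2) MATRIX GAMES

For linear losses, a snapshot gives a product with the payoff matrix, and a sum gives a product with its transpose. Kornowski and Shamir [11] proved that deterministic algorithms need $\tilde\Omega(\varepsilon^{-2/3})$ products. Karmarkar, O'Carroll and Sidford [12] matched this bound. Wu and Fang [13] extended the lower bound to randomized algorithms, losing a factor $\log^2(1/\varepsilon)\log\log(1/\varepsilon)$. These closest results count both kinds of product together, which corresponds to $k=1$.

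At the other extreme, $\tilde O(\varepsilon^{-2})$ random projections are known to preserve margins [14]. For linear systems, [15] proves separate lower bounds with and without transpose access. To our knowledge, the tradeoff between the two kinds of product in matrix games was not known.

#### 3) RANDOM MATRICES AND SKETCHING

Our lower bound uses the hidden random matrix method [16], in the Haar form of [15]. Its elimination steps resemble the bidiagonalization in [17]. Our algorithm combines accelerated prox-linear steps [18], [8], written as in [19], with relative smoothness [20], sketched preconditioning [21], and Moreau smoothing as in [10]. For bilinear games, [22] already solves regularized softmax subproblems with few products each.

### B. CONTRIBUTIONS

- We prove the lower bound in the abstract for coordinate-free clients, when the number of clients and the dimension are at least a constant times $kS$. It loses no logarithms and holds for the weak duality gap used in [1].
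- With full participation and exact local oracles, we match it up to logarithms for every $k$. Each client reports $O(1)$ numbers per snapshot.
- For $\ell_2$–$\ell_1$ games with both dimensions at least a constant times $K$, we prove $S^2K=\Omega(\varepsilon^{-2})$ whenever $K\ge S$. The case $K=S$ removes the logarithmic loss from the $\ell_2$–$\ell_1$ bound of [13].

Section II gives the model and the algorithm, Section III the analysis, and Section IV the conclusion. Proofs are in the Appendix.

## II. PROBLEM FORMULATION & PROPOSED ALGORITHM

There are $N\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. Let $\mathcal W=\{w:\|w\|\le D/2\}$ and let $\Lambda$ be the probability simplex. The problem is

$$\min_{w\in\mathcal W}\max_{\lambda\in\Lambda}F(w,\lambda),\qquad F(w,\lambda)=\sum_i\lambda_if_i(w).$$

Write $f=(f_1,\dots,f_N)$, $\Phi=\max_if_i$, and $J(w)$ for the $N\times d$ Jacobian. An output $(\hat w,\hat\lambda)\in\mathcal W\times\Lambda$ has *duality gap* $\Phi(\hat w)-\min_{w\in\mathcal W}F(w,\hat\lambda)$. The quantity studied in [1] is the *weak gap*

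$$\max_{\lambda\in\Lambda}\mathbb EF(\hat w,\lambda)-\min_{w\in\mathcal W}\mathbb EF(w,\hat\lambda),$$

which is at most the expected duality gap.

**Definition 1 ($(S,k)$-protocol).** There are $S$ rounds. In each, the server broadcasts at most $k$ vectors of $\mathbb R^d$, called snapshots, and then receives the sum of one vector from each client. At any time it may exchange any finite number of scalars with individual clients. The server is an arbitrary randomized algorithm.

Each client message is a function of that client's entire loss, the snapshots so far, and the scalars it has received. These functions are *coordinate-free*: for every orthogonal $V$, replacing $f_i$ by $f_i\circ V^\top$ and each snapshot $v$ by $Vv$ leaves scalar messages unchanged and multiplies vector messages by $V$. All rules are measurable.

The definition permits any number of gradient or proximal steps, projections onto $\mathcal W$, line searches, and stored drift corrections. Unsampled clients send zero. Lines 17–20 of [1, Algorithm 1] use local models only through two sums. Thus, with exact oracles, one round of *DRDM* is two rounds of Definition 1 with $k=1$, for any cohort size and any number of local steps.

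Coordinate-wise encodings are excluded. Without some such restriction, a client could transmit its gradient as $d$ scalars. A random direction counts as a snapshot even if it is generated from a shared seed.

To reach accuracy $\varepsilon$, our protocol repeats the following phase, halving $\alpha$ each time.

**Algorithm 1 (one phase).** The inputs are an anchor $w_0\in\mathcal W$, an accuracy $\alpha$, and parameters $Q,R,\mu$. Put $a_t=t/(2\mu)$, $A_t=t(t+1)/(4\mu)$ and $x_0=z_0=w_0$.

1. Broadcast $w_0$ and the rows of a standard Gaussian matrix $Z\in\mathbb R^{Q\times d}$, $k$ per round. Each client reports its directional derivatives at $w_0$ along these rows. The server forms $\hat J=J(w_0)Z^\top/\sqrt Q$.
2. For $t=1,\dots,R$:
   - Broadcast $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$, and let $\ell_t(w)=f(y_t)+J(y_t)(w-y_t)$. Clients report their entries of $f(y_t)$ and of $\beta_t=f(w_0)-\ell_t(w_0)$.
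   - Compute $\lambda_t$ by the dual variable update, and collect the sum $J(y_t)^\top\lambda_t$.
   - Set $z_t=\Pi_{\mathcal W}(z_{t-1}-a_tJ(y_t)^\top\lambda_t)$ and $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$.
3. Return $x_R$ and $\sum_ta_t\lambda_t/A_R$.

#### 1) LOCAL MODEL UPDATE

Let $L$ and $\Gamma$ be the constants of Section III. If $L\le\Gamma/\varepsilon$, clients only evaluate losses and gradients. Otherwise each client replaces $f_i$ throughout by

$$\tilde f_i(w)=\min_{p\in\mathcal W}\Big\{f_i(p)+\frac{\Gamma}{2\varepsilon}\|p-w\|^2\Big\},\tag{1}$$

whose minimizer $p_i(w)$ it computes locally. In that case the final model $w$ is replaced by $p_1(w)$, using one more round.

#### 2) DUAL VARIABLE UPDATE

Let $\gamma=\alpha/(4\log N)$, $\mathrm{KL}(\lambda)=\sum_i\lambda_i\log(N\lambda_i)$, and $\operatorname{smax}(c)=\max_{\lambda\in\Lambda}\{\langle\lambda,c\rangle-\gamma\mathrm{KL}(\lambda)\}$. The server seeks $\lambda_t$ with

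$$\operatorname{smax}(\ell_t(x_t))\le\langle\lambda_t,\ell_t(x_t)\rangle-\gamma\mathrm{KL}(\lambda_t)+\frac{\alpha}{4R}.\tag{2}$$

This condition is implicit, since $x_t$ depends on $\lambda_t$. Appendix G meets it by mirror descent preconditioned with $\hat J$. The vector $\beta_t$ tells the server how stale this sketch has become.

## III. CONVERGENCE ANALYSIS

**Assumption 1 (Smoothness).** Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$.

**Assumption 2 (Gradient Dissimilarity).** For some $\Gamma>0$, $\|\nabla f_i-\nabla f_j\|^2\le\Gamma$ on $\mathcal W$ for all $i,j$. This is the dissimilarity of [1, Definition 1].

**Assumption 3 (Boundedness).** For some $G\ge\sqrt\Gamma$, $\|\nabla f_i\|\le G$ and $|f_i|\le GD$ on $\mathcal W$. The constant $G$ will enter only through logarithms.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Matrix norms are operator norms.

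### A. LOWER BOUND

Let $M$ be a large absolute integer, fixed in Appendix E. The constants in Lemmas 2 and 3 do not depend on it. Put

$$q=Mk,\qquad n=MSq,\qquad \eta=\sqrt{q/n}.$$

Let $U$ be a Haar-distributed orthogonal $2n\times2n$ matrix. Write its first $n$ rows as $H=[H_1\ H_2]$, where $H_1$ has $n-q$ columns. Then $\mathcal K=\ker H_1^\top$ is a uniformly random $q$-dimensional subspace of $\mathbb R^n$. Let $P$ be the projector onto it. In $\mathbb R^n$, let $e=e_1$ and $E=[e_2\cdots e_{2q+1}]$.

A *query algorithm* repeats the following $S$ times: it makes $k$ products $Uv$ and then one product $U^\top u$. It may be adaptive and randomized.

**Lemma 1.** Write $w=(w',w'')$ with $w'\in\mathbb R^{2n}$. Suppose that each loss is either fixed or of the form $\varphi_i(Hw',w'')$ with $\varphi_i$ fixed. Then a query algorithm can simulate any $(S,k)$-protocol.

*Proof.* See Appendix B.

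Partition $\{2,\dots,n\}$ into at most $n/q$ sets of size at most $2q$, the first being $\{2,\dots,2q+1\}$. Add the index $1$ to each set and call the results *blocks*.

**Lemma 2.** For every query algorithm there are a $\sigma$-field $\mathcal H$ containing its seed and transcript, an $\mathcal H$-measurable matrix $\Sigma\succeq0$, and an event $\mathcal G\in\mathcal H$ with $\Pr(\mathcal G^c)\le1/M$, such that:

1. given $\mathcal H$, $\mathcal K$ is distributed as the span of $q$ independent $\mathcal N(0,\Sigma)$ vectors;
2. $\mathbb E[1_{\mathcal G}\|(\Sigma-I)_{\mathcal B\mathcal B}\|^2]\le C/M$ for every block $\mathcal B$.

*Proof.* See Appendix C.

**Lemma 3.** Every $\mathcal H$-measurable $z\in\mathbb R^{2q}$ with $\|z\|\le1$ satisfies $\mathbb E|\langle Pe,Ez\rangle|\le CM^{-1/4}\eta^2$.

*Proof.* See Appendix D.

Split the first $2n+2q$ coordinates of $w$ as $(x,x',\omega)\in\mathbb R^{n-q}\times\mathbb R^{n+q}\times\mathbb R^{2q}$. With an absolute constant $C_0\ge1$ chosen in Appendix E, put $b=D\eta/(2C_0)$. Define the residual

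$$r(w,t)=(r_1,r_2)=\big(H_1x+H_2x'-\eta E\omega-tbe,\ x'\big)\in\mathbb R^{2n+q}.$$

**Lemma 4.** Let a query algorithm output $\hat w\in\mathcal W$, and let $w$ be either $\hat w$ or $\mathbb E[\hat w\mid U]$. With probability at least $4/5$, the map $r(\cdot,1)$ has a zero in $\mathcal W$ and $\|r(w,t)\|\ge c_1D/S$ for all $t\ge1/2$. Here $c_1=1/(32C_0M)$.

*Proof.* See Appendix E.

**Theorem 1.** Let $S,k\ge1$ and $\min\{N,d\}\ge CkS$. For every $(S,k)$-protocol there are losses satisfying Assumptions 1 and 2 on which its weak gap is at least

$$c\Big(\frac{\sqrt\Gamma D}{\sqrt k\,S^{3/2}}+\min\Big\{\frac{LD^2}{S^2},\frac{\sqrt\Gamma D}{S}\Big\}\Big).$$

**Corollary 1.** Let $K\ge S\ge1$ and $\min\{N,d\}\ge CK$. Consider $\min_{\|w\|\le1}\max_{\lambda\in\Lambda}\lambda^\top Aw$, where $A\in\mathbb R^{N\times d}$ has rows of norm at most one. Suppose a randomized algorithm makes at most $K$ products with $A$ and $S$ with $A^\top$, in any adaptive order. If it has weak gap at most $\varepsilon$ for every $A$, then $S^2K\ge c/\varepsilon^2$. The same holds if, for every $A$, its duality gap is at most $\varepsilon$ with probability at least $2/3$.

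*Proof.* Both statements are proved in Appendix F.

The instances of Theorem 1 satisfy $\|J(w)\|\le C\sqrt\Gamma$ and $\|f(w)\|\le C\sqrt\Gamma D$ on $\mathcal W$. Hence $G$, and the joint smoothness and dual gradient constants of [1], do not grow with $S$ or $k$.

### B. UPPER BOUND

Fix $0<\varepsilon\le GD$ and put $\iota=\log(2NGD/\varepsilon)$. In Lemmas 5–7, assume $L\le\Gamma/\varepsilon$ and $\varepsilon\le\alpha\le2GD$. For a large absolute constant $C_2$, set

$$\sigma^2=\frac{C_2\Gamma\log(2N)}Q,\qquad\mu=\frac\alpha{D^2}+\frac{2\sigma^2+4L\alpha}\gamma,\qquad R=\big\lceil2D\sqrt{\mu/\alpha}\,\big\rceil.$$

Note that $\mu\ge L$ and $a_t^2/A_t\le1/\mu$. Write $J_0=J(w_0)$.

**Lemma 5.** With probability at least $1-2e^{-cQ}$, every $v\in\mathbb R^N$ with $\sum_iv_i=0$ satisfies

$$\big|\|\hat J^\top v\|-\|J_0^\top v\|\big|\le\tfrac12\max\{\|J_0^\top v\|,\sigma\|v\|_1\}.\tag{3}$$

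*Proof.* Let $\mathcal T$ be a symmetric subset of the unit ball and $g$ a standard Gaussian vector. The matrix deviation inequality [23] states that, with probability at least $1-2e^{-u^2}$,

$$\sup_{s\in\mathcal T}\big|\|Zs\|-\sqrt Q\|s\|\big|\le C\big(\mathbb E\sup_{s\in\mathcal T}\langle g,s\rangle+u\big).$$

Take $\mathcal T$ to be the intersection of the unit ball with $\sigma^{-1}\operatorname{conv}\{\pm(\nabla f_i(w_0)-\nabla f_1(w_0))\}$. The expectation is at most $\sqrt{2\Gamma\log(2N)}/\sigma=\sqrt{2Q/C_2}$. For $u=c\sqrt Q$, the right side is therefore at most $\sqrt Q/2$. Finally, $J_0^\top v$ divided by the maximum in (3) lies in $\mathcal T$. ∎

**Lemma 6.** Under (3), the server finds $\lambda_t$ satisfying (2) in $O(\iota^2(1+\langle\lambda_t,\beta_t\rangle/\alpha))$ rounds, with at most one snapshot each.

*Proof.* See Appendix G.

**Lemma 7.** Suppose (3) holds and $\Phi(w_0)\le\min_{\mathcal W}\Phi+2\alpha$. Then Algorithm 1 returns a pair with duality gap at most $\alpha$, and $\sum_t\langle\lambda_t,\beta_t\rangle\le12\alpha R$.

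*Proof.* See Appendix H.

**Theorem 2.** Let Assumptions 1–3 hold, $k\ge1$, and $0<\varepsilon\le GD$. There is an $(S,k)$-protocol with expected duality gap at most $4\varepsilon$ and

$$S=O\Big(\iota^4\Big[1+\Big(\frac{\Gamma D^2}{k\varepsilon^2}\Big)^{1/3}+\min\Big\{\sqrt{\frac{LD^2}\varepsilon},\frac{\sqrt\Gamma D}\varepsilon\Big\}\Big]\Big).$$

All clients participate. They use exact losses and gradients, and exact solutions of (1) when $L>\Gamma/\varepsilon$. Each reports $O(1)$ numbers per snapshot.

*Proof.* See Appendix I.

In the range of Theorem 1, the two theorems match up to logarithms. The second term of the lower bound shows what local work can achieve: it replaces $L$ by $\min\{L,\Gamma/\varepsilon\}$. The first term is present even for affine losses, and local work does not reduce it. For fixed positive $L,\Gamma,D$, the optimal gap is $k^{-1/2}S^{-3/2}+S^{-2}$ up to logarithms. About $S$ snapshots per round are therefore necessary and sufficient to recover the rate of individual uploads.

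## IV. CONCLUSION

For smooth convex losses on a ball, with summed coordinate-free updates and sufficiently large $N$ and $d$, we determined the tradeoff between rounds and snapshots up to logarithms. With one snapshot per round, the exponent $1/2$ stated in [1] can be raised to $3/2$ and no further. The lower bound holds for any client sampling rule. The upper bound needs full participation and exact oracles, and it does not count server computation. We have not determined the tradeoff for noisy oracles, other domains, or bit-limited messages with arbitrary encodings.

## APPENDIX

### A. OVERVIEW OF THE PROOF

To make $r$ small, an algorithm must choose $\omega$ so that $be+\eta E\omega$ is nearly orthogonal to $\mathcal K$. We compute the conditional law of $\mathcal K$ exactly and describe it by a covariance matrix. A snapshot changes each quadratic form of this matrix by about $1/n$. A sum changes it by a fluctuation of order $1/\sqrt n$ and a drift of order $q/n$. The accumulated changes are too small to reveal a useful $\omega$.

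We use the following standard facts; see [24], [25].

- **(F1)** For $0<s<1$, $\Pr(|\chi_j^2/j-1|>s)\le2e^{-js^2/8}$. If $\theta$ is uniform on the unit sphere of $\mathbb R^j$ and $\|p\|\le1$, then $\Pr(|\langle p,\theta\rangle|>s)\le2e^{-cjs^2}$.
- **(F2)** Let $Z$ be an $i\times j$ standard Gaussian matrix with $i\ge j+2$. Then $\mathbb E\|Z\|^4\le Ci^2$, $\mathbb E\sigma_{\min}(Z)\ge\sqrt i-\sqrt j$, and $\mathbb E(Z^\top Z)^{-1}=I/(i-j-1)$. The frame $Z(Z^\top Z)^{-1/2}$ is uniform and independent of $Z^\top Z$.
- **(F3)** The unit sphere of $\mathbb R^j$ has a net of at most $9^j$ points $a$ such that $\|B\|\le2\max_a|a^\top Ba|$ for every symmetric $B$.

The symbol $\ominus$ denotes a relative orthogonal complement.

### B. PROOF OF LEMMA 1

For each snapshot $v=(v',v'')$, query $Uv'$. When a message is due, use Gram–Schmidt to choose an orthogonal $\bar U$ that agrees with $U$ on all these vectors $v'$. The orthogonal map $V=(U^\top\bar U)\oplus I$ fixes every snapshot. Each loss that depends on $U$ satisfies $f_i^U=f_i^{\bar U}\circ V^\top$.

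By Definition 1, the scalar messages of these clients equal those computed from the known matrix $\bar U$. Their vector messages sum to $V\bar s$, where $\bar s$ is the sum computed from $\bar U$. Evaluating $V\bar s$ takes one product with $U^\top$. Messages of clients with fixed losses are computed directly. ∎

### C. PROOF OF LEMMA 2

**The conditional law.** Suppose $U$ is a uniformly random isometry from $X$ onto $Y$, and $v\in X$ is a fixed unit vector. Then $Uv$ is uniform on the sphere of $Y$. Given $Uv$, the restriction of $U$ to $X\ominus v$ is a uniform isometry onto $Y\ominus Uv$. The same holds for $U^\top$. By induction, after any adaptive queries there are known subspaces $X,Y$ such that $U$ is known on $X^\perp$ and is a uniform isometry from $X$ onto $Y$.

We also maintain known subspaces $X_1\subset X$ and $Y_1\subset Y$ with $\dim Y_1=\dim X_1+q$, and a known linear injection $\Psi:Y_1\to\mathbb R^n$, such that

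$$\mathcal K=\Psi\mathcal K',\qquad\mathcal K'=\{y\in Y_1:y\perp UX_1\}.\tag{4}$$

Initially $X_1$ and $Y_1$ are spanned by the first $n-q$ and the first $n$ coordinates, and $\Psi$ is the identity. The conditional law of $\mathcal K'$ is invariant under rotations of $Y_1$. It is thus the law of the span of $q$ standard Gaussian vectors in $Y_1$. So (4) gives part 1 with $\Sigma=\Psi\Psi^\top$.

**Four moves.** Each move below shrinks $X,Y$ to $X',Y'$. It also specifies $X_1'\subset X'$ and $\hat Y\subset Y_1$ with $\mathcal K'=\{y\in\hat Y:y\perp UX_1'\}$.

Let $\pi:\hat Y\to Y'$ be the orthogonal projection, which will be injective almost surely. Since $UX_1'\subset Y'$, the choices $Y_1'=\pi\hat Y$ and $\Psi'=\Psi\pi^{-1}$ preserve (4). Then

$$\Sigma'=\Psi(I+\Delta)\Psi^\top,\qquad I+\Delta=\sum_jy_jy_j^\top,$$

where $(y_j)$ is any basis of $\hat Y$ whose images under $\pi$ are orthonormal.

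When a move reveals a vector $\xi$, write its projection onto $Y_1$ as $s\theta$, with $s>0$ and $\|\theta\|=1$. Put $\rho=s^2/(1-s^2)$.

**(a)** Reveal $\xi=Uv$ for a unit $v\in X_1$. Take $X'=X\ominus v$, $Y'=Y\ominus\xi$, $X_1'=X_1\ominus v$ and $\hat Y=Y_1\ominus\theta$. Since $\hat Y\subset Y'$, we get $\Delta=-\theta\theta^\top$.

**(b)** Reveal $\xi=Uv$ for a unit $v\in X\ominus X_1$. Take $X',Y'$ as in (a), with $X_1'=X_1$ and $\hat Y=Y_1$. The map $\pi$ fixes $Y_1\ominus\theta$. It sends $\theta$ to $\theta-s\xi$, which is orthogonal to $Y_1\ominus\theta$ and has squared length $1-s^2$. Hence $\Delta=\rho\theta\theta^\top$.

**(c)** Reveal $\zeta=U^\top u$ for a unit $u\in Y\ominus Y_1$. Take $X'=X\ominus\zeta$, $Y'=Y\ominus u$ and $\hat Y=Y_1$. Let $X_1'$ be the projection of $X_1$ onto $X'$. Projecting $x\in X_1$ changes $Ux$ by a multiple of $u$, which is orthogonal to $Y_1$. So $\mathcal K'$ is unchanged and $\Delta=0$.

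**(d)** Reveal $U^\top u=\alpha_1v_1+\alpha_2v_2$ for a unit $u\in Y_1$. Here $v_1\in X_1$ and $v_2\in X\ominus X_1$ are unit vectors, and $\alpha_1,\alpha_2>0$. Reveal also $\xi=U(\alpha_2v_1-\alpha_1v_2)$, which is uniform on the sphere of $Y\ominus u$. Then $Uv_1=\alpha_1u+\alpha_2\xi$. Take

$$X'=X\ominus\operatorname{span}(v_1,v_2),\quad Y'=Y\ominus\operatorname{span}(u,\xi),\quad X_1'=X_1\ominus v_1,\quad\hat Y=Y_1\cap(Uv_1)^\perp.$$

The space $\hat Y$ is spanned by $Y_1\ominus\operatorname{span}(u,\theta)$, which $\pi$ fixes, and by $\theta-(s\alpha_2/\alpha_1)u$, which $\pi$ sends to $\theta-s\xi$. With $\kappa=\rho\alpha_2^2/\alpha_1^2$, this gives

$$\Delta=(\kappa-1)uu^\top+\rho\theta\theta^\top-\sqrt{\kappa(1+\rho)}\,(u\theta^\top+\theta u^\top).$$

To answer a query $Uv$, apply (a) to the normalized $X_1$-component of $v$ and then (b) to its normalized $(X\ominus X_1)$-component. This is valid because (a) preserves $X\ominus X_1$. Likewise, answer $U^\top u$ by (c) and then (d), which is valid because (c) preserves $Y_1$. If a component is zero, use any unit vector of its subspace.

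The order of move types is now deterministic. There are at most $4Sk=4n/M^2$ moves, of which $S$ have type (d). Let $\mathcal H$ be generated by the seed and everything revealed.

**One increment.** Put $n_1=\dim Y_1$ and $n_2=\dim(Y\ominus Y_1)$. Both start at $n$ and drop by at most one per move, so both stay in $[n/2,n]$.

In (b), $\rho$ is distributed as $\chi^2_{n_1}/\chi^2_{n_2}$. In (d),

$$\rho=\frac{\chi^2_{n_1-1}}{\chi^2_{n_2}},\qquad\frac{\alpha_2^2}{\alpha_1^2}=\frac{\chi^2_{n_2+q}}{\chi^2_{n_1-q}},$$

with independent chi-square variables. The direction $\theta$ is independent of them. It is uniform on the sphere of $Y_1$ in (a) and (b), and on that of $Y_1\ominus u$ in (d). In particular,

$$\mathbb E\kappa=\frac{(n_1-1)(n_2+q)}{(n_2-2)(n_1-q-2)}=1+O(q/n).$$

Fix a unit $a\in\mathbb R^n$. A move multiplies $a^\top\Sigma a$ by $1+\delta$, where $\delta=p^\top\Delta p$ and $p$ is the direction of $\Psi^\top a$ (any unit vector if $\Psi^\top a=0$). By (F1), conditionally on the past and for $0<x\le1/2$,

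$$\Pr(|\delta|>x)\le Ce^{-cnx}\ \text{ in (a)–(c)},\qquad\Pr(|\delta|>x+Cq/n)\le Ce^{-cnx^2}\ \text{ in (d)}.\tag{5}$$

In (d) we also have $\mathbb E\delta^2\le C$ and $|\mathbb E\delta|\le Cq/n$, because the cross term is odd in $\theta$.

Let $\bar\delta=\log(1+\delta)$ if $|\delta|\le1/2$, and $\bar\delta=0$ otherwise. Then $|\bar\delta|\le\min\{1,2|\delta|\}$. Put $h=\sqrt M\,q\le n/\sqrt M$. In (a)–(c), integrating (5) gives

$$\mathbb Ee^{\pm h\bar\delta}\le e^{Ch/n}.$$

In (d), the bound $|\log(1+\delta)-\delta|\le\delta^2$ for $|\delta|\le1/2$, together with (5) and Cauchy–Schwarz on $\{|\delta|>1/2\}$, gives $|\mathbb E\bar\delta|\le Cq/n$. By (5), $\bar\delta$ differs by at most $Cq/n$ from a variable with sub-Gaussian norm at most $C/\sqrt n$. Therefore

$$\mathbb Ee^{\pm h\bar\delta}\le e^{Chq/n+Ch^2/n}.$$

**All increments.** Condition successively and use $Sq/n=1/M$. This yields

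$$\mathbb Ee^{\pm h\sum\bar\delta}\le\exp\Big(C\Big(\frac h{M^2}+\frac hM+\frac{h^2S}n\Big)\Big)\le e^{Cq}.\tag{6}$$

Take a net from (F3) in each block. Let $\mathcal G$ be the event that $|\delta|\le1/2$ for all moves and all net points. Since $n\ge M^2$, (5) gives $\Pr(\mathcal G^c)\le Cn^29^{3n/M}e^{-cn}\le1/M$ for large $M$.

On $\mathcal G$, each net point satisfies $\log(a^\top\Sigma a)=\sum\bar\delta$. The inequality $|e^x-1|\le M^{-1/2}e^{\sqrt M|x|}$ and (6) give

$$\mathbb E\big[1_{\mathcal G}|a^\top\Sigma a-1|^q\big]\le(C/\sqrt M)^q.$$

By (F3), $\mathbb E[1_{\mathcal G}\|(\Sigma-I)_{\mathcal B\mathcal B}\|^q]\le2^q9^{2q+1}(C/\sqrt M)^q$. Since $q\ge2$, Jensen's inequality proves part 2. ∎

### D. PROOF OF LEMMA 3

Let $E_+=[e\ E]$. We first show that

$$\mathbb E\|PE_+\|^4\le C\eta^4.\tag{7}$$

Write an $n\times q$ Gaussian matrix as $Z=\Theta(Z^\top Z)^{1/2}$. By (F2) and symmetry, $\mathbb E[Z\mid\Theta]=c_n\Theta$ for a scalar $c_n\ge\sqrt n-\sqrt q$. Jensen's inequality gives $c_n^4\,\mathbb E\|E_+^\top\Theta\|^4\le\mathbb E\|E_+^\top Z\|^4\le Cq^2$. Since $P$ is distributed as $\Theta\Theta^\top$, (7) follows.

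By Lemma 2, we may enlarge the probability space so that $\mathcal K$ is spanned by the columns of a matrix $\Xi$ which, given $\mathcal H$, are $q$ independent $\mathcal N(0,\Sigma)$ vectors. Put $\tilde P=\Xi\Xi^\top/n$ and $g=Pe-\tilde Pe\in\mathcal K$. Since $P\tilde P=\tilde P$,

$$\|g\|^2=e^\top Pe-2e^\top\tilde Pe+\|\tilde Pe\|^2.$$

Unconditionally, $\mathbb E\,e^\top Pe=\eta^2$. Gaussian moments give

$$\mathbb E[e^\top\tilde Pe\mid\mathcal H]=\eta^2\Sigma_{11},\qquad\mathbb E[\|\tilde Pe\|^2\mid\mathcal H]=\frac{q\Sigma_{11}\operatorname{tr}\Sigma+q(q+1)\|\Sigma e\|^2}{n^2}.$$

By Lemma 2, $\mathbb E[1_{\mathcal G}\Sigma_{11}]\ge1-C/\sqrt M$ and $\mathbb E[1_{\mathcal G}\Sigma_{11}\Sigma_{jj}]\le1+C/\sqrt M$ for every $j$. Summing over blocks gives $\mathbb E[1_{\mathcal G}\|\Sigma e\|^2]\le2+C/(M\eta^2)$. The leading terms cancel, and $\eta^2\le1/M$, so

$$\mathbb E[1_{\mathcal G}\|g\|^2]\le C\eta^2/\sqrt M.\tag{8}$$

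Now put $z'=Ez$. Because $g\in\mathcal K$,

$$|\langle Pe,z'\rangle|\le|\langle\tilde Pe,z'\rangle|+\|g\|\,\|PE_+\|.$$

By (7) and (8), the last term contributes at most $CM^{-1/4}\eta^2$ to the expectation on $\mathcal G$. For the other term,

$$\mathbb E[\langle\tilde Pe,z'\rangle^2\mid\mathcal H]=\frac{q(q+1)(e^\top\Sigma z')^2+q\Sigma_{11}z'^\top\Sigma z'}{n^2}.$$

The vectors $e$ and $z'$ are orthogonal and supported in the first block, and $q\ge M$. So this term contributes at most $C\eta^2/\sqrt M$ on $\mathcal G$.

Finally, $|\langle Pe,z'\rangle|\le\|PE_+\|^2$. By (7) and Cauchy–Schwarz, the event $\mathcal G^c$ contributes at most $C\eta^2/\sqrt M$. ∎

### E. PROOF OF LEMMA 4

**A zero exists.** Let $z_*$ be the shortest solution of $P(e+Ez)=0$. Represent $\mathcal K$ as the range of an $n\times q$ Gaussian matrix $Z$. Then $z_*=-(Z^\top E)^+Z^\top e$, and (F2) gives $\mathbb E\|z_*\|^2=q/(q-1)\le2$. The vector $v=e+Ez_*$ depends only on $\mathcal K$ and lies in the range of $H_1$.

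Represent $H_1=Z_1(\bar Z^\top\bar Z)^{-1/2}$, where $\bar Z$ is a $2n\times(n-q)$ Gaussian matrix with upper half $Z_1$. Given its range, the law of $Z_1$ is invariant under rotations of that range. By (F2),

$$\mathbb E[\|Z_1^+v\|^2\mid\mathcal K]=\|v\|^2/(q-1).$$

Thus $x_*=(\bar Z^\top\bar Z)^{1/2}Z_1^+v$ solves $H_1x_*=v$, and Cauchy–Schwarz gives $\mathbb E\|x_*\|\le C/\eta$.

By Markov's inequality, there is $C_0$, independent of $M$, such that $\|(x_*,0,z_*/\eta)\|\le C_0/\eta$ with probability at least $0.95$. In that case $b(x_*,0,z_*/\eta)$ is a zero of $r(\cdot,1)$ in $\mathcal W$.

**The output has a large residual.** Let $y=Pe$. The beta variable $\|y\|^2$ has mean $\eta^2$ and variance at most $2\eta^4/q$. For large $M$, it lies in $[\eta^2/2,2\eta^2]$ with probability at least $0.95$.

For $w\in\mathcal W$, the vector $z(w)=\eta\omega/b$ has norm at most $C_0$. By Lemma 3, and Jensen's inequality in the case of the mean output,

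$$\mathbb E|\langle y,Ez(w)\rangle|\le CC_0M^{-1/4}\eta^2.$$

Fix $M$ large enough for all preceding estimates and so that $|\langle y,Ez(w)\rangle|\le\eta^2/8$ with probability at least $0.9$.

Since $H_1^\top y=0$,

$$\langle y,H_2r_2-r_1\rangle=b\big(t\|y\|^2+\langle y,Ez(w)\rangle\big).$$

On the three events above, the left side is at most $\sqrt2\|y\|\|r\|\le2\eta\|r\|$. For $t\ge1/2$, the right side is at least $b\eta^2/8$. Hence $\|r\|\ge b\eta/16=c_1D/S$. ∎

### F. PROOFS OF THEOREM 1 AND COROLLARY 1

**Theorem 1.** Put $g=\sqrt{\Gamma/8}$ and $r(w)=r(w,1)$. We use two families of instances, padded with zero losses and unused coordinates. Both fit if $\min\{N,d\}\ge6n=6M^2kS$.

*Affine family.* Use the losses $\pm g\,r(w)_j$ for $1\le j\le2n+q$.

*Huber family (for $L>0$).* Use the two losses $\psi(\|r_1(w)\|)$ and $\psi(\|r_2(w)\|)$. Here $\psi(s)=Ls^2/4$ for $s\le2g/L$, and $\psi(s)=gs-g^2/L$ otherwise.

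The linear parts of $r_1$ and $r_2$ have norm at most $\sqrt2$. So all these losses are convex, $L$-smooth and $\sqrt2g$-Lipschitz, and Assumptions 1 and 2 hold.

For each family, Lemmas 1 and 4 give a fixed $U$ for which $r$ has a zero in $\mathcal W$ and the mean output $\bar w$ satisfies $\|r(\bar w)\|\ge c_1D/S$. All losses vanish at that zero. The weak gap is therefore at least $\max_i\mathbb Ef_i(\hat w)\ge\Phi(\bar w)$.

In the affine family,

$$\Phi(\bar w)=g\|r(\bar w)\|_\infty\ge\frac{gc_1D}{S\sqrt{3n}}\ge\frac{c\sqrt\Gamma D}{\sqrt k\,S^{3/2}}.$$

In the Huber family, $\Phi(\bar w)\ge\psi(c_1D/(\sqrt2S))$, and $\psi(s)\ge\min\{Ls^2/4,gs/2\}$. The larger of the two bounds is at least half their sum. ∎

**Corollary 1.** Put $k=\lceil K/S\rceil$. Close a round whenever the algorithm uses a transpose product or has used $k$ forward products in that round. With dummy queries, this gives a fixed schedule of $S'=3S$ rounds. Use the construction for $(S',k)$ and $D=2$, so that $n\le6M^2K$.

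Let $\varepsilon'=c_1/(2S'\sqrt{3n})$. Take as rows of $A$ the linear forms

$$(w,t)\mapsto\pm\tfrac14r(w,t)_j-\varepsilon't,$$

repeating rows and adding zero columns as needed. These rows have norm at most one. Each product with $A$ or $A^\top$ needs one product with $U$ or $U^\top$, respectively. The largest payoff at $(w,t)$ is $\|r(w,t)\|_\infty/4-\varepsilon't$.

On the event of Lemma 4, let $w_*\in\mathcal W$ be a zero of $r(\cdot,1)$. The point $(w_*,1)/\sqrt2$ has largest payoff $-\varepsilon'/\sqrt2$. The output, or its mean, has largest payoff at least $-\varepsilon'/2$. This is immediate if $t\le1/2$, and otherwise Lemma 4 bounds the payoff below by $\varepsilon'(1-t)\ge0$.

The event has probability at least $4/5$. Under either criterion we conclude that $\varepsilon\ge\varepsilon'/5\ge c/(S\sqrt K)$. ∎

### G. PROOF OF LEMMA 6

Drop the index $t$, and write $J=J(y_t)$ and $z_-=z_{t-1}$. In units where $D=\alpha=1$, the quantities $G,L,\sigma,\mu,1/\mu,1/\gamma,R$ are all at most $e^{O(\iota)}$. Every range and inverse tolerance below obeys the same bound.

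**The dual problem.** Put $x(z)=y+(a/A)(z-z_-)$, and define

$$\mathcal P(z)=\operatorname{smax}(\ell(x(z)))+\frac{\|z-z_-\|^2}{2A},$$

$$\phi(\lambda)=\gamma\mathrm{KL}(\lambda)-\min_{z\in\mathcal W}\Big\{\langle\lambda,\ell(x(z))\rangle+\frac{\|z-z_-\|^2}{2A}\Big\}.$$

The inner minimizer is $z(\lambda)=\Pi_{\mathcal W}(z_--aJ^\top\lambda)$. Condition (2) says that $\mathcal P(z(\lambda))+\phi(\lambda)\le\alpha/(4R)$. By the minimax theorem, this sum vanishes at the minimizer $\lambda_*$ of $\phi$.

The function $\phi$ is $\gamma$-strongly convex in $\ell_1$, so a $\delta$-minimizer is within $\ell_1$-distance $\sqrt{2\delta/\gamma}$ of $\lambda_*$. Also, $\mathcal P$ is $(aG+D)/A$-Lipschitz on $\mathcal W$, and $\|z(\lambda)-z(\lambda_*)\|\le aG\|\lambda-\lambda_*\|_1$. Choose $\delta$ so that

$$\delta+(G^2/\mu+GD)\sqrt{2\delta/\gamma}\le\frac\alpha{4R},\qquad\frac{LD^2}2\sqrt{2\delta/\gamma}<\alpha.\tag{9}$$

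Then every $\delta$-minimizer of $\phi$ satisfies (2).

**Limiting staleness.** For $B=1,2,4,\dots$, let

$$\Lambda_B=\{\lambda\in\Lambda:\langle\lambda,\beta\rangle\le B\alpha\}.$$

Skip levels with $\min_i\beta_i\ge B\alpha$, so that each remaining $\Lambda_B$ contains a positive vector. At each such level, find a $\delta$-minimizer $\lambda$ of $\phi$ on $\Lambda_B$. Stop if $\langle\lambda,\beta\rangle\le(B-1)\alpha$.

Let $\lambda_B$ be the exact minimizer on $\Lambda_B$. Since $0\le\beta_i\le LD^2/2$, (9) gives $|\langle\lambda-\lambda_B,\beta\rangle|<\alpha$. When we stop, the added constraint is slack at $\lambda_B$, so $\lambda_B=\lambda_*$. Conversely, we stop once $B\ge\langle\lambda_*,\beta\rangle/\alpha+2$. The last level thus satisfies $B\le2\langle\lambda,\beta\rangle/\alpha+6$. It remains to solve level $B$ in $O(B\iota^2)$ rounds.

**Removing the ball constraint.** Define $\phi_\nu$ like $\phi$, but minimize over $z\in\mathbb R^d$ and add $\nu(\|z\|^2-D^2/4)/(2A)$ inside the minimum. The minimizer is then $z=(z_--aJ^\top\lambda)/(1+\nu)$. Lagrange duality gives $\phi=\min_{0\le\nu\le2aG/D}\phi_\nu$. Moreover,

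$$\phi_\nu(\lambda)=\gamma\mathrm{KL}(\lambda)+\frac\kappa2\|J^\top\lambda\|^2+\text{an affine function},\qquad\kappa=\frac{a^2}{A(1+\nu)}\le\frac1\mu.$$

Its value and gradient cost two rounds. In the first, the server sends $\lambda_i$ to client $i$ and collects $J^\top\lambda$. In the second, it broadcasts $z-z_-$ and receives the entries of $J(z-z_-)$.

The function $\phi_\nu(\lambda)$ is jointly convex, being the sum of a convex function and a supremum of affine ones. Hence $\nu\mapsto\min_{\Lambda_B}\phi_\nu$ is convex. It is also $(D+aG)^2/A$-Lipschitz.

Apply ternary search to this function, using upper estimates accurate to $\delta'$. By convexity, discarding an outer third raises the minimum over the remaining interval by at most $\delta'$. Thus $O(\iota)$ evaluations with $\delta'=\delta/(C\iota)$ yield a $\delta$-minimizer of $\phi$ on $\Lambda_B$.

**Preconditioning.** Fix $\nu$. Let $\lambda\in\Lambda_B$ be positive, let $\sum_iv_i=0$, and put $\|v\|_\lambda^2=\sum_iv_i^2/\lambda_i\ge\|v\|_1^2$. Smoothness and convexity give $\|\nabla f_i(y)-\nabla f_i(w_0)\|^2\le2L\beta_i$. By Cauchy–Schwarz,

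$$\|(J-J_0)^\top v\|\le\sqrt{2LB\alpha}\,\|v\|_\lambda.$$

With $\bar\sigma=\sigma+\sqrt{2LB\alpha}$, inequality (3) now implies

$$\|J^\top v\|\le2\|\hat J^\top v\|+\bar\sigma\|v\|_\lambda,\qquad\|\hat J^\top v\|\le2\|J^\top v\|+2\bar\sigma\|v\|_\lambda.$$

The choice of $\mu$ ensures $\kappa\bar\sigma^2\le B\gamma$. The server knows the function

$$h(\lambda)=4\kappa\|\hat J^\top(\lambda-\mathbf 1/N)\|^2+3B\gamma\mathrm{KL}(\lambda).$$

Squaring the last two inequalities gives

$$\frac1{67B}\nabla^2h[v,v]\le\nabla^2\phi_\nu[v,v]\le\nabla^2h[v,v].\tag{10}$$

Let $D_h$ be the Bregman divergence of $h$. Start from $\lambda^0=\arg\min_{\Lambda_B}h$ and iterate

$$\lambda^{j+1}=\arg\min_{\lambda\in\Lambda_B}\{\langle\nabla\phi_\nu(\lambda^j),\lambda\rangle+D_h(\lambda,\lambda^j)\}.$$

The entropy term keeps the iterates positive. Let $\lambda^\circ$ minimize $\phi_\nu$ on $\Lambda_B$. By (10) and the three-point inequality,

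$$0\le\phi_\nu(\lambda^{j+1})-\phi_\nu(\lambda^\circ)\le\Big(1-\frac1{67B}\Big)D_h(\lambda^\circ,\lambda^j)-D_h(\lambda^\circ,\lambda^{j+1}).$$

The error after $j\ge1$ steps is therefore at most $e^{-j/(67B)}D_h(\lambda^\circ,\lambda^0)$. By the choice of $\lambda^0$ and by (3), $D_h(\lambda^\circ,\lambda^0)\le h(\lambda^\circ)\le e^{O(\iota)}\alpha$. So $O(B\iota)$ steps suffice for each $\nu$, and level $B$ takes $O(B\iota^2)$ rounds. ∎

### H. PROOF OF LEMMA 7

Put $\Phi_\gamma=\operatorname{smax}\circ f$, so that $\Phi\le\Phi_\gamma+\alpha/4$. We have $x_t-y_t=(a_t/A_t)(z_t-z_{t-1})$ and $La_t^2/A_t\le1$. Smoothness and (2) give

$$A_t\Phi_\gamma(x_t)\le A_t\big(\langle\lambda_t,\ell_t(x_t)\rangle-\gamma\mathrm{KL}(\lambda_t)\big)+\tfrac12\|z_t-z_{t-1}\|^2+\frac{A_t\alpha}{4R}.$$

Now use $A_t\ell_t(x_t)=A_{t-1}\ell_t(x_{t-1})+a_t\ell_t(z_t)$, together with $\ell_t\le f$ and $\mathrm{KL}\ge0$. The point $z_t$ minimizes $a_t\langle\lambda_t,\ell_t(z)\rangle+\|z-z_{t-1}\|^2/2$ on $\mathcal W$. Hence, for every $u\in\mathcal W$,

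$$A_t\Phi_\gamma(x_t)\le A_{t-1}\Phi_\gamma(x_{t-1})+a_t\langle\lambda_t,\ell_t(u)\rangle+\tfrac12\|u-z_{t-1}\|^2-\tfrac12\|u-z_t\|^2+\frac{A_t\alpha}{4R}.$$

Summing gives, for all $t\le R$,

$$A_t\Phi(x_t)\le\sum_{s\le t}a_s\langle\lambda_s,\ell_s(u)\rangle+\tfrac12\|u-w_0\|^2+\frac{A_t\alpha}2.\tag{11}$$

At $t=R$, using $\ell_s\le f$, this bounds the duality gap by $D^2/(2A_R)+\alpha/2\le\alpha$.

Next take $u=w_0$ in (11), where $\ell_s(w_0)=f(w_0)-\beta_s$. We obtain

$$\sum_{s\le t}a_s\langle\lambda_s,\beta_s\rangle\le A_t\big(\Phi(w_0)-\Phi(x_t)+\alpha/2\big)\le3\alpha A_t.$$

Since $\beta_s\ge0$, it follows that $\sum_{t/2<s\le t}\langle\lambda_s,\beta_s\rangle\le6\alpha t$. Summing over $t=R,\lfloor R/2\rfloor,\dots$ gives $12\alpha R$. ∎

### I. PROOF OF THEOREM 2

**The case $L\le\Gamma/\varepsilon$.** Put $S_0=(\Gamma D^2/(k\varepsilon^2))^{1/3}$ and $Q=k\lceil S_0+C\iota\rceil$. Run phases with $\alpha=2^j\varepsilon$, starting from the value in $[GD,2GD)$ and ending at $\varepsilon$. The first anchor is $0$, and each later anchor is the previous output.

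There are $O(\iota)$ phases, each with a fresh sketch. By Lemma 5, all sketches satisfy (3) except with probability at most $\varepsilon/(GD)$. When they do, Lemma 7 applies inductively and the final gap is at most $\varepsilon$.

By Lemmas 6 and 7, each phase then takes $O(Q/k+\iota^2R)$ rounds, where

$$R=O\Big(1+\sqrt{\frac{\iota LD^2}{\varepsilon}}+\frac{\iota\sqrt\Gamma D}{\varepsilon\sqrt Q}\Big)=O\big(\iota(1+S_0+\sqrt{LD^2/\varepsilon})\big).$$

This gives the stated number of rounds.

**The case $L>\Gamma/\varepsilon$.** Put $L'=\Gamma/\varepsilon$. The envelopes (1) are convex and $L'$-smooth, with $\nabla\tilde f_i(w)=L'(w-p_i(w))$. On $\mathcal W$ they satisfy $\min_{\mathcal W}f_i\le\tilde f_i\le f_i$. The optimality condition for $p_i$, tested at $w$, gives $\|\nabla\tilde f_i(w)\|\le G$.

Adding the optimality conditions for $p_i$ and $p_j$, and using monotonicity of $\nabla f_i$, gives

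$$L'\|p_i-p_j\|^2\le\langle\nabla f_i(p_j)-\nabla f_j(p_j),p_j-p_i\rangle\le\sqrt\Gamma\,\|p_i-p_j\|.$$

So the envelopes satisfy Assumptions 1–3 with $L'$ in place of $L$, and the first case applies to them. Note that $\sqrt{L'D^2/\varepsilon}=\sqrt\Gamma D/\varepsilon$.

The function $f_i-f_1$ is $\sqrt\Gamma$-Lipschitz on $\mathcal W$, and $p_1$ is optimal for client 1. Therefore

$$f_i(p_1)+\tfrac{L'}2\|p_1-w\|^2\le\tilde f_i(w)+\sqrt\Gamma\,\|p_1-p_i\|\le\tilde f_i(w)+\varepsilon.$$

Together with $\tilde f_i\le f_i$, this shows that replacing the final model $w$ by $p_1(w)$ gives gap at most $2\varepsilon$ for the original losses.

**Failed sketches.** In either case, the protocol stops at its round budget and returns any feasible pair if it has not finished. Every feasible pair has gap at most $2GD$. The expected gap is thus at most $2\varepsilon+2GD\cdot\varepsilon/(GD)=4\varepsilon$. All client rules used are coordinate-free. ∎
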